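\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\pf}[1]{\medskip\noindent\textit{\underline{Proof of #1}}:}
\newcommand{\done}{\hfill$\square$}

\title{\LARGE\bf Model-Free Controlled Information Fusion with Risk-Averse Social Sensors: Regret in Two-State Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a controller that prices a service of unknown binary quality for a sequence of Bayesian social sensors. It does not know their prior, observation likelihoods, valuations or risk aversion, so it cannot compute the public belief.

We study its regret against the optimal controller that knows the model, as the effective horizon $T=1/(1-\rho)$ grows. Observations are finite-valued and conditionally i.i.d., valuations are convex and increasing in the belief, and the service is profitable only at high quality. With binary observations, one pricing rule has \emph{bounded} regret in every model. With larger alphabets, one rule has regret $O(\log\log T)$, provided valuations stay positive and are smooth near certainty. This order cannot be improved. When Conditional Value-at-Risk (CVaR) aversion can drive valuations to zero, three observation values can force \emph{linear} regret. The constants depend on the model; the rules do not.
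\end{abstract}

\section{INTRODUCTION}

We call a controller of social sensors \emph{model-free} if it has the following attributes:
\begin{compactenum}
\item[i.)] It knows its own cost and discount factor.
\item[ii.)] It acts only by posting prices.
\item[iii.)] It sees only whether each sensor buys.
\item[iv.)] It is told nothing about the prior, the likelihoods or the preferences of the sensors.
\end{compactenum}
The sensors know their own model and learn from earlier decisions, as in \cite{Ban92,BHW92}. A decision is informative only if the price lies in a window determined by the public belief. This window moves whenever it is hit, and it shrinks exponentially as the sensors learn. A model-free controller sees neither the window nor whether it was hit.

\cite{BOOV06,BOOV08} analyze a monopolist who prices for risk-neutral social learners, and \cite{AKS22} treats competing sellers. Bhatt and Krishnamurthy \cite{BK17} bring in the CVaR sensors of \cite{KB16} and pose controlled information fusion as a partially observed Markov decision process (POMDP). In all of these the model is known. The optimal prices in \cite{BK17} lie exactly on the edges of the window, so an arbitrarily small parameter error can stop all sales. We ask how much of the optimal reward can be earned without the model.

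\cite{KL03} is the closest result on pricing without a model: against identical buyers with a fixed unknown valuation, the optimal regret is $\Theta(\log\log T)$. We borrow its ideas of approaching a valuation from the cheap side and of working on doubly exponential scales. \cite{PSTW21} treats valuations that drift at a bounded speed, and \cite{GHKV23} treats buyers who learn from reviews. \cite{BDZ25} gives large-market pricing guarantees that hold for all information structures when buyers move simultaneously. None of these competes with the optimal controller of Bayesian social learning.

For two-state models with finite observation alphabets, we make three contributions:
\begin{compactenum}
\item With binary observations, the setting of \cite{BK17}, an explicit model-free policy earns the optimal reward up to a constant that does not depend on the discount factor.
\item For any finite alphabet, ignorance costs $O(\log\log T)$ if valuations stay positive and are smooth near certainty. We prove a matching lower bound for a class of such models.
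\item If risk aversion can drive valuations to zero and there are three observation values, ignorance can cost $\Omega(T)$.
\end{compactenum}

\subsection*{Organization and Main Results}
Sec.~\ref{sec:model} gives the model and defines regret.\\
Sec.~\ref{sec:policy} computes the optimal reward (Theorem~\ref{thm:value}) and presents the model-free guarantees (Theorems~\ref{thm:bounded} and~\ref{thm:loglog}).\\
Sec.~\ref{sec:limits} gives the lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:linear}). All proofs are in the appendix.

\section{Social Learning Model and Controller Objective}\label{sec:model}

The quality $x\in\{-,+\}$ is drawn once, with $\pi_0=\Prb(x=+)\in(0,1)$. We write $\Prb_\pm$ and $\E_\pm$ for probability and expectation given $x=\pm$.

\subsection{Social Learning Model and Pricing Protocol}
Period $k=1,2,\dots$ proceeds as follows.
\begin{compactenum}
\item[1.] \textit{Price}: The controller posts $u_k\in[0,1]$, a possibly randomized function of past prices and actions.
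\item[2.] \textit{Private Observation}: Sensor $k$ sees $y_k\in\{1,\dots,n\}$, where $n\ge2$. Given $x$, the observations are i.i.d.\ with $\Prb(y_k=y\mid x)=B_{xy}$.
\item[3.] \textit{Action}: The sensor computes the probability $\eta_k$ of $x=+$ from $y_k$ and the public history. It buys ($a_k=1$) if $W(\eta_k)>u_k$ and refuses ($a_k=0$) otherwise.\footnote{Ties go to refusal, whereas \cite{BK17} resolves them in favor of a sale. Our convention lets the price $0$ separate zero valuations from positive ones.} We call $W$ the valuation function.
\item[4.] \textit{Reward}: The controller earns $(u_k-\beta)a_k$, where $\beta\in(0,1)$ is its cost.
\item[5.] \textit{Public Belief}: The pair $(u_k,a_k)$ is announced, and the sensors update the public probability $\pi_k$ of $x=+$ by Bayes' rule.
\end{compactenum}

\subsubsection*{Assumptions}
A \emph{model} is a triple $(\pi_0,B,W)$ that satisfies:
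\begin{compactenum}
\item[(A1)] $B$ has positive entries, and $z_y=\log(B_{+y}/B_{-y})$ is strictly increasing in $y$.
\item[(A2)] $W:[0,1]\to\mathbb R$ is convex, its slopes lie in a compact subset of $(0,\infty)$, and $v_-:=W(0)<\beta<v_+:=W(1)\le1$.
\end{compactenum}

For example, let the service be worth $v\le1$ unless it fails, which happens with probability $f_x$, where $f_+<f_-$. A sensor that minimizes the CVaR \cite{RU00} of its cost at level $\alpha\in(0,1]$ follows step 3 with
\begin{equation}\label{eq:cvar}
W(\eta)=v\Big(1-\frac{\eta f_++(1-\eta)f_-}{\alpha}\Big).
\end{equation}
Its willingness to pay is $\max\{W(\eta),0\}$. The setting of \cite{BK17} is $v=1$, $f_+=0$, $f_-=1$ and $n=2$.

We usually express the belief by its log-odds $\ell=\log\frac{\pi}{1-\pi}$, and put $w(\ell)=W(\pi)$. The \emph{cutoff} of a price $u$ is
\[
q=\#\{y:\ w(\ell+z_y)\le u\}\in\{0,\dots,n\}.
\]
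The sensor refuses exactly when $y\le q$. A period is \emph{informative} if $1\le q\le n-1$; otherwise the belief does not move.

A belief is \emph{frozen} if $w(\ell+z_n)\le0$, since then no sensor ever buys again. Frozen beliefs exist exactly when $W(0)<0$, and we then say that the model has a \emph{trap}. In (\ref{eq:cvar}) there is a trap if and only if $\alpha<f_-$.

\subsection{Controlled Fusion Objective}
For a discount factor $\rho\in[0,1)$ put $T=1/(1-\rho)$ and
\[
J_\mu=\E_\mu\sum_{k\ge1}\rho^{k-1}(u_k-\beta)a_k,\qquad J^*=\sup_\mu J_\mu .
\]
Thus $J^*$ is the value of the POMDP with the model known. The regret of a policy is $\Reg_T(\mu)=J^*-J_\mu$. A model-free policy is one whose definition involves only $\beta$ and $T$.

\section{Structure of Model-Free Pricing Policies}\label{sec:policy}

Put $\kappa_+=v_+-\beta$ and $\kappa_-=\beta-v_-$. For an informative cutoff $q$, let $D_\pm(q)$ be the Kullback--Leibler divergence of the action's law under $\pm$ from its law under $\mp$. The costly action is a refusal at high quality and a sale at low quality. The information per costly action is
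\[
I_+(q)=\frac{D_+(q)}{\Prb_+(y\le q)},\qquad I_-(q)=\frac{D_-(q)}{\Prb_-(y>q)} .
\]
Let $I_\pm=\max_q I_\pm(q)$.

\begin{theorem}\label{thm:value}
If there is no trap, then $J^*=V_T+O(1)$, where
\[
V_T=\pi_0\kappa_+\Big(T-\frac{\log T}{I_+}\Big)-(1-\pi_0)\kappa_-\frac{\log T}{I_-}.
\]
If there is a trap and $n=2$, the same holds with
\[
V_T=S\pi_0\kappa_+\Big(T-\frac{\log T}{I_+}\Big).
\]
Here $S$ is the $\Prb_+$-probability that the walk $\ell_0+z_{y_1}+\dots+z_{y_m}$, $m\ge0$, is never frozen.
\end{theorem}

This expansion is of the kind known in sequential testing \cite{Che59,Lor67}. It needs no description of the optimal policy, whose learning region can be disconnected \cite{BOOV08}.

We now build a model-free policy. Put
\[
\varepsilon_j=e^{-(2+\log j)^2},\qquad \delta_j=e^{-j^2}.
\]
Play is divided into rounds $j=1,2,\dots$. The \emph{anchor} $b$ of a round is the last price of the previous round, initially $\beta$. If $b\ge\beta$, round $j$ has two parts.
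\begin{compactenum}
\item[1.] \textit{Retreat}: Post $\max\{0,b-2^i\varepsilon_j^2\}$ for $i=0,1,\dots$ until there is a sale.
\item[2.] \textit{Scan}: Start at the price of that sale. After $j$ further sales at a price $u$, raise it by $\varepsilon_j|u-b|+\delta_j$, truncating at $1$. The first refusal ends the round.
\end{compactenum}
If $b<\beta$, the round is the mirror image. It retreats upward until a refusal and scans downward until a sale, with prices truncated to $[0,1]$.

An upward \emph{probe} is a block of periods in which the price never falls, it rises at least once, and every sensor but the last buys. Its \emph{resolution} is its last price increment, before truncation. Downward probes are defined symmetrically. Take two adjacent probes of the same direction, with last prices $b',b''$ and resolutions $s',s''$. They form a \emph{certificate of size} $\sigma=|b''-b'|$ if
\[
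\sigma>2(s'+s'').
\]

The procedure $\textsc{Search}(L)$ plays rounds until two consecutive rounds form a certificate of size at most $e^{-L}$.

The procedure \textsc{Commit} starts from the last price $b$. If $b<\beta$, it posts $1$ forever. Otherwise it posts $\max\{0,b-R/T\}$, where $R$ counts the refusals since the procedure began.

\begin{theorem}\label{thm:bounded}
Let $\mu^\circ$ be $\textsc{Search}(\log T)$ followed by \textsc{Commit}. Then $\sup_{T\ge1}\Reg_T(\mu^\circ)<\infty$ in each of the following cases.
\begin{compactenum}
\item[Case 1.)] $n=2$, with or without a trap.
\item[Case 2.)] There is no trap, $I_+(1)=I_+$, and $I_-(n-1)=I_-$.
\end{compactenum}
\end{theorem}

\begin{theorem}\label{thm:loglog}
There is a randomized model-free policy $\mu^\bullet$ with
\[
\Reg_T(\mu^\bullet)=O(\log\log T)
\]
in every model that has no trap and whose $W$ is twice continuously differentiable near $0$ and $1$. The policy does not need to know $n$.
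\end{theorem}

\subsubsection*{\underline{Discussion}}
At high quality, even the informed controller pays for order $\log T$ refusals in order to convince the sensors. The policy $\mu^\circ$ uses these same refusals to locate the window. It approaches from below so slowly that, in expectation, only finitely many refusals are wasted. This is why the $\log\log T$ cost of \cite{KL03} disappears.

Stopping is more delicate, because stable refusal prices do not show that learning is complete: the belief may be returning to the same point. A certificate records a change that is small \emph{and provably nonzero}. This can happen only near certainty.

A slow approach from below always meets cutoff $1$. If another cutoff is more efficient, the controller must aim at the interior of a window that it cannot see. The policy $\mu^\bullet$ does so by extrapolating $v_+$ from a few probes and then simulating the belief until its precision runs out.

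\section{Limits of Model-Free Information Fusion}\label{sec:limits}

\begin{theorem}\label{thm:lower}
Let $(\pi_0,B,W+t)$, $t\in[0,t_0]$, be models without a trap, where $t_0>0$. Suppose $I_+(q)$ has a unique maximizer $q^*$, and $q^*\ge2$. Then there is $\epsilon>0$ such that, for any policies $\mu_T$ that do not depend on $t$, the Lebesgue measure of
\[
\{t:\ \Reg_T(\mu_T)\le\epsilon\log\log T\}
\]
tends to $0$ as $T\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:linear}
Let $W$ be given by (\ref{eq:cvar}) with $v=1$, $f_+=0$, $f_-=1$ and $\alpha=1/2$. There are two models with $n=3$, differing only in $B$, and a constant $c>0$ with the following property. For all large $T$, every policy has regret at least $cT$ in one of them.
\end{theorem}

\subsubsection*{\underline{Discussion}}
Theorem~\ref{thm:lower} applies, for instance, to $B_{+\cdot}=(0.1,0.2,0.7)$ and $B_{-\cdot}=(0.4,0.5,0.1)$, where $I_+(1)\approx2.26$ and $I_+(2)\approx3.44$. It implies $\limsup_T\Reg_T/\log\log T\ge\epsilon$ for almost every fixed $t$. So the order in Theorem~\ref{thm:loglog} is optimal, even when only one number is unknown.

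Theorem~\ref{thm:linear} shows the effect of strong risk aversion. With a trap, an early choice of cutoff changes the probability that the market survives. Binary observations escape this because they offer only one informative cutoff.

The upper bounds hold for each fixed model and are not claimed to be uniform over models. More than two states and infinite alphabets are not treated.

\appendix

Constants $c,C>0$ depend only on the model and $\beta$, and may change from line to line. Since $\Reg_T\le2T$, we may take $T$ large. Put $g(\ell)=e^{-|\ell|}$ and $D=\max_y|z_y|$, and let $\I$ denote an indicator. Let $N$ count informative periods, and let $\xi_m$ be the belief after the $m$th of them.

\begin{lemma}\label{lem:basic}
The following hold under every policy.
\begin{compactenum}
\item[(a)] An informative sale raises $\ell$ and an informative refusal lowers it, by amounts in a finite subset of $(0,D]$. Each outcome has probability at least $c$ in either state. After any sale $w(\ell)>u$, and after any refusal $w(\ell)\le u$.
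\item[(b)] $|v_\pm-w(\ell)|\le Ce^{\mp\ell}$, and
\[
c\min\{1,|\ell'-\ell|\}\le\frac{|w(\ell')-w(\ell)|}{g(\ell)}\le Ce^{|\ell'-\ell|}.
\]
\item[(c)] There is $K_0$ such that after $K_0$ consecutive sales at one price, that price has cutoff $0$. After $K_0$ consecutive refusals it has cutoff $n$.
\item[(d)] $e^{\mp\ell_k}$ is a $\Prb_\pm$-martingale, and for some $\gamma<1$,
\[
\E_\pm[e^{\mp(\xi_m-\xi_0)/2};N\ge m]\le\gamma^m .
\]
\item[(e)] Let $R_k$ count refusals at cutoffs that maximize $I_+(q)$. Then $\ell_k-I_+R_k$ is a $\Prb_+$-submartingale, and a martingale if $n=2$. Each informative period has $\Prb_+$-drift at least $c$.
\end{compactenum}
\end{lemma}

\pf{Lemma~\ref{lem:basic}}
By (A1), a sale at cutoff $q$ moves $\ell$ by at least $z_{q+1}$, and a refusal moves it by at most $z_q$. This gives (a). Part (b) follows from $w'\asymp g$. For (c), the first sale shows that $w(\ell+z_n)>u$, and a bounded number of informative sales raises $\ell$ by $z_n-z_1$. Refusals are symmetric. In (d), take $\gamma$ to be the largest Bhattacharyya coefficient of an informative cutoff. In (e), the drift at cutoff $q$ is $D_+(q)$. \done

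The \emph{loss} of a period is $\kappa_+\I(x=+)-(u-\beta)a$. It is at most
\begin{equation}\label{eq:loss}
\begin{cases}\kappa_+(1-a)+|u-v_+|&\text{if }x=+,\\ \kappa_-a+|u-v_-|&\text{if }x=-.\end{cases}
\end{equation}
Lemmas~\ref{lem:search} and~\ref{lem:sprint} are stated for $\Prb_+$ and do not use convexity. Without a trap, their mirror images hold for $\Prb_-$: exchange the states, the actions and the direction of prices.

\pf{Theorem~\ref{thm:value}}

\textit{i.) Upper bound without a trap.} A sale implies $u<W(\eta)\le\eta v_++(1-\eta)v_-$. So the conditional expected loss is at least
\[
\kappa_+\pi\Prb_+(y\le q)+\kappa_-(1-\pi)\Prb_-(y>q).
\]
For $q\in\{0,n\}$ this is at least $cg(\ell)$. Put $c_\pm=\kappa_\pm/I_\pm$ and $\Psi(\ell)=(c_+\pi-c_-(1-\pi))\ell$. At an informative cutoff,
\[
\E\Delta\Psi=c_+\pi D_+(q)+c_-(1-\pi)D_-(q).
\]
Call $q$ \emph{wrong} if it is neither $0$ nor a maximizer of $I_+(q)$. In every period the conditional expected loss is then at least
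\[
\E\Delta\Psi+2cg(\ell)+c\pi\I(\text{wrong})-Cg(\ell)\I(\text{informative}).
\]
The last term has bounded expected sum by Lemma~\ref{lem:basic}(d). Summation by parts gives
\[
\sum_k\rho^{k-1}\E\Delta\Psi=\frac1T\sum_k\rho^{k-1}\E\Psi(\ell_k)-\Psi(\ell_0).
\]
Let $\bar c(\pi)=c_+\pi+c_-(1-\pi)$. Then $\Psi(\ell)\ge\bar c(\pi)|\ell|-C$, so for any fixed $c>0$,
\[
\Psi(\ell)+cTg(\ell)\ge\bar c(\pi)\log T-C.
\]
Now use $g(\ell_{k-1})\asymp g(\ell_k)$ and $\E\pi_k=\pi_0$. We obtain
\begin{multline}\label{eq:slack}
J_\mu\le V_T+C\\-c\sum_k\rho^{k-1}\E_+[g(\ell_{k-1})+\I(q_k\text{ wrong})].
\end{multline}

\textit{ii.) Lower bound without a trap.} Post $w(\ell+z_q)$, where $q$ maximizes $I_+(q)$ if $\ell\ge0$ and $I_-(q)$ otherwise. Once $|\ell|\ge\log T$, post $w(\ell+z_1)-1/T$ forever if $\ell>0$, and $1$ forever if $\ell<0$. This last stage loses $O(1)$. Before it, under $\Prb_+$, Lemma~\ref{lem:basic}(d) bounds the expected sum of $|u-v_+|+\I(\ell<0)$. Lemma~\ref{lem:basic}(e) bounds the expected number of refusals at $\ell\ge0$ by $\log T/I_++C$. The state $-$ is symmetric, and (\ref{eq:loss}) gives $J^*\ge V_T-C$.

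\textit{iii.) A trap, with $n=2$.} Supply the informative periods from one conditionally i.i.d.\ sequence of observations. Under any policy the belief then follows an initial segment of a single walk. Let $Z$ indicate that this walk is never frozen, and let $h(\ell)$ be the probability of $Z=1$ from belief $\ell$. Under $\Prb_-$ we have $Z=0$ almost surely.

For unfrozen $\ell$, Lemma~\ref{lem:basic}(d) gives $0\le\pi-h(\ell)\le Cg(\ell)$. Also $h(\ell)\ge c$, since under $\Prb_+$ the walk has positive probability of never going below its start. Along the walk stopped at freezing, $\max\{w-\beta,0\}$ is a bounded submartingale with limit $\kappa_+Z$. Hence $w(\ell)-\beta\le\kappa_+h(\ell)$.

Measure the loss against $\kappa_+Z$, and put $\Psi(\ell)=c_+h(\ell)\ell$. At an unfrozen belief, cutoff $0$ loses at least $w(\ell)-w(\ell+z_1)\ge cg(\ell)$, and cutoff $n$ loses $\kappa_+h(\ell)\ge c$. By Lemma~\ref{lem:basic}(a), cutoff $1$ loses at least
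\[
\kappa_+\E[Z(1-a)]\ge c_+\E[Z\Delta\ell]-Cg(\ell)=\E\Delta\Psi-Cg(\ell).
\]
The inequality holds because the first two expectations, with their coefficients, agree when $Z$ is replaced by $\I(x=+)$. Finally,
\[
\Psi(\ell)+cTg(\ell)\I(\text{unfrozen})\ge c_+h(\ell)\log T-C.
\]
Summing as in i.) gives $J^*\le V_T+C$. The proof of Theorem~\ref{thm:bounded} gives the reverse inequality. \done

\begin{lemma}\label{lem:cert}
Consider a certificate of size $\sigma$ whose probes hold each price for at least $K_0$ periods before changing it. Let $b''$ be its last price, $\ell$ the resulting belief, and $m$ the number of informative periods in its second probe. Then
\[
c\sigma e^{-Dm}\le g(\ell)\le C\sigma .
\]
Moreover, $b''$ is within $C\sigma$ of $v_+$ if $\ell\ge0$, and of $v_-$ otherwise.
\end{lemma}

A resolution in round $j$ is at least $\delta_j$. So every sufficiently small certificate of \textsc{Search} satisfies the hypothesis.

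\pf{Lemma~\ref{lem:cert}}
Take upward probes. Let $\theta',\theta''$ be the beliefs just before the two refusals, each shifted by $z_1$. Lemma~\ref{lem:basic}(c) gives
\begin{equation}\label{eq:edge}
b'-s'<w(\theta')\le b',\qquad b''-s''<w(\theta'')\le b''.
\end{equation}
Hence $\sigma/2\le|w(\theta'')-w(\theta')|\le2\sigma$, and $\theta''\ne\theta'$. The difference $\theta''-\theta'$ is \emph{one} refusal jump, possibly zero, plus a sum of positive jumps from a finite set. Only finitely many such numbers lie in $[-1,1]$, so $|\theta''-\theta'|\ge c$. Also $|\theta''-\theta'|\le D(m+1)$ and $|\ell-\theta''|\le2D$. Lemma~\ref{lem:basic}(b) now gives all the claims. \done

\begin{lemma}\label{lem:search}
Start $\textsc{Search}(L)$, $L\ge0$, at any belief $\ell_0$, and put $\Gamma=1+|\ell_0|+e^{-\ell_0}$. Over the periods before it stops or the belief freezes,
\begin{align}
\E_+\textstyle\sum_k\big(|u_k-v_+|+\I(q_k\ge2)\big)&\le C\Gamma,\label{eq:s1}\\
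\E_+(\textstyle\sup_k\ell_k-L)^+&\le C\Gamma,\label{eq:s2}\\
\E_+\#\{k:q_k\ne0\}&\le C(L+\Gamma).\label{eq:s3}
\end{align}
The constant does not depend on $L$ or $\ell_0$.
\end{lemma}

\pf{Lemma~\ref{lem:search}}
We analyze the rounds as if they were never stopped.

\textit{i.) Deterministic bounds.} Round $j$ lasts at most $Cj^3/\varepsilon_j$ periods before it ends or the belief freezes. Let $d=|b-w(\ell)|$ at its start, and use primes for values at its end.

An upward round ends with a sale at some price $u$ followed by a refusal at $b'$, where $0\le b'-u\le\varepsilon_j|u-b|+\delta_j$. Lemma~\ref{lem:basic}(a,b) gives $d'\le b'-u+Cg(\ell')$. Also
\[
|u-b|\le(b'-u)+d'+|w(\ell')-w(\ell)|+d.
\]
Since $\varepsilon_j<1/8$, it follows that
\begin{equation}\label{eq:track}
d'\le2\varepsilon_j\big(d+|w(\ell')-w(\ell)|\big)+2\delta_j+Cg(\ell').
\end{equation}
If the round has no informative period, then $[u,b']$ contains both $w(\ell+z_1)$ and $w(\ell+z_n)$. In that case
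\[
\max\{d',cg(\ell)\}\le b'-u\le d/4+2\delta_j .
\]
Downward rounds obey the same bounds. So at most $C(1+|\ell|)$ consecutive rounds can be uninformative. After $j$ completed rounds, therefore,
\begin{equation}\label{eq:progress}
j\le C(1+|\ell_0|+N)^2 .
\end{equation}

\textit{ii.) The price approaches $v_+$.} By Lemma~\ref{lem:basic}(d), for small $c$,
\[
\Prb_+\big(N\ge m,\ \xi_m\le c(|\ell_0|+m)\big)\le\Gamma e^{-c(|\ell_0|+m)}.
\]
Let $\mathcal A_j$ be the event that $\ell\ge c\sqrt j$ throughout rounds $\lceil j/2\rceil,\dots,j$. By (\ref{eq:progress}), the probability that round $j$ starts and $\mathcal A_j$ fails is at most $C\Gamma e^{-c\sqrt j}$. Such rounds have total expected length at most $C\Gamma$.

On $\mathcal A_j$, iterating (\ref{eq:track}) puts the anchor and the last price of round $j$ within $Ce^{-c\sqrt j}$ of $v_+$. For large $j$ this is far smaller than $\varepsilon_j^2$. So the round is upward, its first price has cutoff $0$, and it is a probe. Its prices below the anchor approach the anchor geometrically. Hence over this round
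\[
\sum|u-v_+|\le Cj\varepsilon_j+Cj^3\varepsilon_j^{-1}e^{-c\sqrt j},
\]
which is summable in $j$.

\textit{iii.) Good rounds.} Call round $j$ \emph{good} if it is an upward probe, it uses only cutoffs $0$ and $1$, $j\ge K_0$, and its resolution is at most $\sqrt{\varepsilon_j}\,g(\ell)$ for each of its beliefs $\ell$.

A round consists of at most three blocks of equal actions. By Lemma~\ref{lem:basic}(a), its number $m_j$ of informative periods has a uniformly geometric tail. Let $\mathcal B_j$ be the event that $m_i\le(\log j)^{3/2}$ for all $i\le j$. Its complement has probability smaller than any inverse power of $j$, for large $j$.

We claim that round $j$ is good on $\mathcal A_j\cap\mathcal B_j$ when $j\ge|\ell_0|+C$. On this event $|\ell|\le Cj(\log j)^{3/2}$. So in rounds $i\in[j/2,j]$ we have $\delta_i\le\varepsilon_jg(\ell)$, and $g$ changes within a round by a factor $\varepsilon_j^{-o(1)}$. By (\ref{eq:track}),
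\[
d'/g(\ell')\le\sqrt{\varepsilon_j}\;d/g(\ell)+C.
\]
The ratio starts below $\exp(Cj(\log j)^{3/2})$, so it is at most $C$ when round $j$ begins.

Let $\ell^0$ be the belief at that time. All values $w(\ell+z_1)$ in round $j$ are within $Cg(\ell^0)$ of the anchor. Before each price increase the cutoff is $0$, by Lemma~\ref{lem:basic}(c). An increase that reaches $w(\ell+z_1)$ therefore has size at most
\[
C\varepsilon_jg(\ell^0)+2\delta_j\le\sqrt{\varepsilon_j}\,g(\ell).
\]
This is less than $w(\ell+z_2)-w(\ell+z_1)$, which proves the claim.

Regard the first $|\ell_0|+C$ rounds as not good. Part ii.) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:bad}
\E_+\sum_j(m_j+1)\I(\text{round $j$ or $j+1$ is not good})\le C\Gamma,
\end{equation}
where the sum is over rounds that start. A probe has at most $m_j+1$ periods with $q\ge2$ when it is upward. Together with ii.), this proves (\ref{eq:s1}).

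\textit{iv.) Stopping.} Call an informative period \emph{high} if it starts at $\ell\ge L+A$, for a large constant $A$. With conditional probability at least $c$, it is a refusal and so is the next informative period, if there is one.

Suppose this happens in round $j$, and rounds $j$ and $j+1$ are good. Then the period ends round $j$, and round $j+1$ has no informative sale. In (\ref{eq:edge}) we have $\theta''-\theta'=z_1$. So the two rounds form a certificate of size comparable to $g(\ell)$, which is at most $e^{-L}$ for large $A$. This can occur at most twice before the search stops.

By (\ref{eq:bad}), the expected number of high periods before stopping is thus at most $C\Gamma$. This proves (\ref{eq:s2}). Lemma~\ref{lem:basic}(e) and (\ref{eq:s1}) then give (\ref{eq:s3}). \done

\begin{lemma}\label{lem:commit}
After a certificate of size at most $1/T$ as in Lemma~\ref{lem:cert}, \textsc{Commit} has expected discounted loss at most $C$.
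\end{lemma}

\pf{Lemma~\ref{lem:commit}}
By Lemma~\ref{lem:cert}, the sign of $b-\beta$ differs from $x$ with conditional probability at most $C/T$. This event costs $O(1)$. If $x=-$ and $b<\beta$, nothing is lost.

Let $x=+$ and $b\ge\beta$. Restart $N$ and $\xi_m$ at the commitment, and put $Y=\sup_me^{-\xi_m}$. A refusal needs a price of at least $v_+-CY$. If $CY<v_+$, then $R\le C(1+TY)$ at all times, and the discounted loss is at most $C(1+TY)$. Otherwise this bound is trivial.

The price is fixed between refusals. By Lemma~\ref{lem:basic}(a,c), from each informative period there is probability at least $c$ of reaching cutoff $0$ forever within $K_0$ periods. So $\E_-N\le C$. A change of measure gives
\[
\E_+Y\le e^{-\xi_0}\sum_{m\ge0}\Prb_-(N\ge m)\le C/T. \tag*{$\square$}
\]

\pf{Theorem~\ref{thm:bounded}}
We show that $J_{\mu^\circ}\ge V_T-C$. Let $R$ count the refusals at cutoff $1$ during the search, and let $\ell_{\rm e}$ be its final belief.

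Suppose there is no trap. Cutoff $1$ maximizes $I_+(q)$, so Lemma~\ref{lem:basic}(e) and (\ref{eq:s2}) give $I_+\E_+R\le\log T+C$. Optional stopping is justified by (\ref{eq:s3}). By (\ref{eq:loss}) and (\ref{eq:s1}), the search loses at most $c_+\log T+C$ under $\Prb_+$. Symmetrically it loses at most $c_-\log T+C$ under $\Prb_-$. Lemma~\ref{lem:commit} completes this case.

Now suppose there is a trap and $n=2$. Let $Z$ be as in the proof of Theorem~\ref{thm:value}, and let $N_F$ be the number of steps after which the walk freezes.

Under $\Prb_-$, $N_F$ has a geometric tail. By (\ref{eq:progress}) and the bound on round lengths, the search has boundedly many periods before freezing, in expectation. Nothing is sold afterwards.

Under $\Prb_+$, (\ref{eq:s1}) and Lemma~\ref{lem:commit} show that the reward is at least $\kappa_+(ST-\E_+[ZR])-C$. The variable $\ell_{\rm e}-\ell_0-I_+R$ has mean zero, and on $\{Z=0\}$ its absolute value is at most $CN_F$. Lemma~\ref{lem:basic}(d) gives $\E_+[N_F;Z=0]\le C$. Hence, by (\ref{eq:s2}),
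\[
I_+\E_+[ZR]\le\E_+[Z\ell_{\rm e}]+C\le S\log T+C. \tag*{$\square$}
\]

For Theorem~\ref{thm:loglog}, say that play has \emph{reached level $L$} if it ends with a certificate of size at most $e^{-L}$ as in Lemma~\ref{lem:cert}, and
\[
\E_+\#\{k:q_k\ne0\}=O(L),\qquad\E_+(\ell-L)^+=O(\log L).
\]

\begin{lemma}\label{lem:sprint}
Assume the hypotheses of Theorem~\ref{thm:loglog}. Let $L$ be large and $L\le L'\le\exp(L^{1/10})$. There is a procedure, depending only on $\beta,L,L'$, that takes play from level $L$ to level $L'$. Over its periods,
\[
\E_+\textstyle\sum_k\big(|u_k-v_+|+\I(q_k\text{ wrong})\big)=O(\log L').
\]
\end{lemma}

\pf{Lemma~\ref{lem:sprint}}

\textit{i.) The procedure.} Let $\sigma_0$ be the size of the given certificate. If $\sigma_0\le e^{-L'}$, do nothing. We describe the case where the last price is at least $\beta$. Otherwise the mirror image is used.

Put $L^*=L'+10\log L'$. There are $O(\log L')$ phases, with parameters
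\[
M_0=\log(1/\sigma_0),\qquad M_{i+1}=\min\{1.2M_i,L^*\}.
\]
A phase with parameter $M$ has scale $\sigma=e^{-M}$ and a center $b$, initially the last price. Its probes start at $b-\sigma^{0.9}$, rise in steps of $\sigma^{1.5}$, and hold each price for $\lceil M\rceil$ periods. Prices are truncated to $[0,1]$, which changes no action.

Each phase begins with a \emph{calibration}. The first phase continues with an \emph{identification}. Each phase except the last, which has $M=L^*$, ends with a \emph{run}. These steps are defined below.

The procedure aborts and calls $\textsc{Search}(L')$ if any of the following occurs:
\begin{compactitem}
\item a price or the next center would leave $[b-\sigma^{0.9},b+\sigma^{0.9}]$;
\item a probe is refused at its first price, or an estimate is undefined;
\item a phase needs more than $\sqrt M$ probes, or a run more than $M^2$ periods;
\item the last calibration does not end with a certificate of size at most $e^{-L'}$.
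\end{compactitem}

\textit{ii.) Bounds that always hold.} A completed calibration will end with a certificate of size at most $2\sigma^{0.9}$. Since $0.9/1.2=0.75$, Lemma~\ref{lem:cert} and induction put every price of a phase within $C\sigma^{0.75}$ of $v_+$. A phase has at most $CM^2\sigma^{-0.6}$ periods. So $\sum|u-v_+|\le C$ over all phases.

Similarly, at the certificate that precedes a mirrored phase, the conditional probability of $x=+$ is at most $C\sigma^{0.75}$. Thus the mirrored procedure has $\Prb_+$-probability at most $Ce^{-L}$, and its phases have bounded expected total length under $\Prb_+$.

In iii.)--vi.) we work under $\Prb_+$ in the unmirrored case. We discard \emph{exceptional} events of total probability $O(L'^{-6})$ and show that no abort occurs outside them.

\textit{iii.) Probes.} Put $G=W'(1)e^{-\ell}$. Smoothness gives
\[
w(\ell+z_y)=v_+-Ge^{-z_y}+O(G^2).
\]
So the price $v_+-sG$ has cutoff $\#\{y:s\le e^{-z_y}\}$, unless $s$ is within $O(G)$ of some $e^{-z_y}$. At cutoff $q$, a sale multiplies $G$ by a number $\nu_q$ and a refusal by a number $\lambda_q$. By (A1),
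\[
1=\nu_0>\dots>\nu_{n-1},\qquad e^{-z_1}=\lambda_1>\dots>\lambda_n=1 .
\]

Discard the event that some round or probe, earlier or within the phases, has more than $L^{1/4}$ informative periods. Its probability is at most $CL'e^{-cL^{1/4}}$. Each phase then starts with
\begin{equation}\label{eq:inv}
|b-v_+|\le C\sigma,\qquad|\log(G/\sigma)|\le CM^{3/4}.
\end{equation}
For the first phase this is Lemma~\ref{lem:cert}, and for the others it is shown in vi.). A phase has at most $\sqrt M$ probes, so $G=\sigma^{1+o(1)}$ until its run begins.

Consequently each probe uses only cutoffs $0$ and $1$. It multiplies $G$ by $\lambda_1\nu_1^{H}$, where $H$ is its unobserved number of informative sales. These numbers are independent, with $\Prb_+(H=i)=B_{+1}(1-B_{+1})^i$. The last price of a probe is $v_+-G+O(\sigma^{1.5})$, with $G$ evaluated after the probe.

\textit{iv.) Calibration.} Given an integer $K$, make probes until the last $K+2$ of them, with last prices $b_0,\dots,b_{K+1}$, pass the following test. All decrements $\Delta_i=b_{i-1}-b_i$ are at least $\sigma^{1.1}$, and all ratios $\Delta_{i+1}/\Delta_i$ are within $\sigma^{0.1}$ of each other. Then apply Aitken's extrapolation \cite{Ait26}:
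\[
\hat v=b_{K+1}+\frac{\Delta_{K+1}^2}{\Delta_{K+1}-\Delta_K}.
\]

Let $\phi_i$ be the multiplier of probe $i$. The first condition holds exactly when every $\phi_i>1$. Only $K_1=\lceil\log\lambda_1/\log(1/\nu_1)\rceil$ multipliers exceed $1$. For these,
\[
\frac{\Delta_{i+1}}{\Delta_i}=\frac{\phi_i(\phi_{i+1}-1)}{\phi_i-1}+O(\sigma^{0.4}).
\]
The main terms lie in a finite set, so the test forces them to have a common value $\omega>0$. Then $\phi_{i+1}=1+\omega(1-1/\phi_i)$. This map is strictly increasing, so $\phi_1,\dots,\phi_{K+1}$ is constant or strictly monotone. If $K\ge K_1$ it must be constant. The values of $G$ then form a geometric progression, and
\[
|\hat v-v_+|\le C\sigma^{1.5}.
\]

The test is passed whenever $K+2$ successive probes have $H=0$. In the first phase take $K=\lceil\sqrt{\log\log L}\rceil$, which exceeds $K_1$ for large $L$. This needs $O(\log L)$ probes in expectation. Later phases take $K$ to be one more than the value of $K_1$ computed from the estimates in v.). Then $K_1\le K\le K_1+2$, and each later calibration needs $O(1)$ probes in expectation.

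\textit{v.) Identification.} With the $K$ of the first phase, use the grid $s=(i+U)/K$, $0\le i\le K^2$, where $U$ is uniform on $(0,1)$. Discard the event that a grid point is within $\tau=e^{-L/10}$ of some $e^{-z_y}$. For large $L$, every informative cutoff occurs on the grid, and the largest grid point has cutoff $0$.

A \emph{trial} at $s$ posts $\hat v-s(\hat v-b')$ once, where $b'$ is the last price of the preceding probe. It then makes a probe, with last price $b''$. Its \emph{reading} is $(\hat v-b'')/(\hat v-b')$. Up to a factor $1+O(\sigma^{0.4})$, the reading is $\nu_q\lambda_1\nu_1^H$ after a sale and $\lambda_q\lambda_1\nu_1^H$ after a refusal. The logarithms of distinct such numbers are at least $c$ apart. So comparing logarithms with tolerance $\sigma^{0.1}$ decides equality and order correctly.

To \emph{measure} an action at $s$, repeat trials until the largest reading seen with that action has occurred $r=\lceil10\log L'\rceil$ times. The law of $H$ is decreasing. Hence the value $H=i$ occurs $r$ times before any smaller value with probability at most $(i+1)^{-r}$. The result therefore corresponds to $H=0$, except with probability $2^{1-r}$, and we discard these errors. If the action is possible at $s$, a measurement takes $O(r)$ trials in expectation.

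Go down the grid, measuring the sale if $s>1$ and the refusal if $s\le1$. This action is always possible. End a measurement early if a reading equals the result for the same action at the preceding grid point. The multipliers strictly decrease in $q$, so this happens only if the two points have the same cutoff. In that case it takes $O(1)$ trials in expectation. Thus at most $n+2$ points need a full measurement.

The first point yields $\lambda_1$, and dividing by it gives the other multipliers. A point is informative exactly when its measured multiplier differs from $1$. At each fully measured informative point, measure the other action as well.

After $O(K^2+r)=O(\log L')$ expected trials, we have a grid point for every informative $q$. We also have $\lambda_q$ and $\nu_q$ with relative error $O(e^{-0.4L})$. Since
\[
I_+(q)=-\log\lambda_q-\frac{\lambda_q-1}{1-\nu_q}\log\nu_q,
\]
the point $s^*$ with the largest estimate has a maximizing cutoff, for large $L$.

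The waiting times in iv.) and v.) are dominated by sums of geometric variables. They exceed the limit of $\sqrt M$ probes with probability at most $e^{-L^{1/4}}$ per phase, which we discard.

\textit{vi.) Run.} Let $\hat G$ be $\hat v$ minus the last price of the last probe, and let $M'$ be the next parameter. While $\hat G>e^{-M'}$, post $\hat v-s^*\hat G$ and multiply $\hat G$ by the estimated multiplier of the observed action. The next center is $\hat v$.

By induction over the periods of the run,
\[
|\hat G/G-1|\le CL'^2e^{-0.4L},\qquad|\hat v-v_+|/G\le C\sigma^{0.3}.
\]
Both bounds are $o(\tau)$, so every period has the intended cutoff. Hence $\log G$ is a random walk with negative drift, and $G$ is a martingale. Except with probability $e^{-cM}$, the run ends within $M^2$ periods and $G$ stays below $\sigma^{0.95}$.

A nonempty run ends with $G\asymp e^{-M'}$. An empty run can occur only just before the last phase, and only if $M'-M\le CM^{3/4}$. In both cases (\ref{eq:inv}) holds for the next phase.

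The last phase starts with $G\le2e^{-L^*}$. By the maximal inequality, $G$ stays below $e^{-L'}/2$ except with probability $4L'^{-10}$. Its calibration then supplies the required certificate.

\textit{vii.) Accounting.} Outside the exceptional events, wrong cutoffs occur only in probes and trials. These contain $O(\log L')$ periods with $q\ne0$ in expectation. Runs never raise $\ell$ above $L^*+C$, so this case contributes $O(\log L')$ to $\E_+(\ell-L')^+$.

The number $Q$ of periods with $q\ne0$ in unmirrored phases satisfies $\E_+Q^2\le CL'^4$. By Cauchy--Schwarz, its expectation on the exceptional events is $O(1)$. After an abort at belief $\ell$, Lemma~\ref{lem:search} bounds all further contributions by $C(L'+|\ell|+e^{-\ell})$. On the exceptional and mirrored events this has expectation $O(\log L')$. Indeed, $\E_+e^{-\ell}\le C$, play had reached level $L$, and the later movement of $\ell$ is controlled by $Q$ and by ii.).

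This proves the stated bound and $\E_+(\ell-L')^+=O(\log L')$. Lemma~\ref{lem:basic}(e) then gives $\E_+\#\{k:q_k\ne0\}=O(L')$. \done

\pf{Theorem~\ref{thm:loglog}}
Put $L_0=\log\log T$, $L_1=L_0^{10}$ and $L_2=\log T$. The policy $\mu^\bullet$ runs $\textsc{Search}(L_0)$, then the procedure of Lemma~\ref{lem:sprint} from $L_0$ to $L_1$ and from $L_1$ to $L_2$, and then \textsc{Commit}. For the bounded range of $T$ in which these levels are not admissible, it is $\mu^\circ$.

By Lemma~\ref{lem:search}, the search reaches level $L_0$ with $O(L_0)$ wrong periods in expectation. By Lemma~\ref{lem:sprint}, the wrong periods and the sum of $|u-v_+|$ before commitment total $O(\log\log T)$ under $\E_+$. By Lemma~\ref{lem:basic}(e), the expected number of other refusals is at most $\log T/I_++O(\log\log T)$. The state $-$ is symmetric. Now (\ref{eq:loss}) and Lemma~\ref{lem:commit} give $J_{\mu^\bullet}\ge V_T-O(\log\log T)$, and Theorem~\ref{thm:value} finishes the proof. \done

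\pf{Theorem~\ref{thm:lower}}
The constants in Theorem~\ref{thm:value} and (\ref{eq:slack}) are uniform in $t$, and $\rho^{k-1}\ge1/e$ for $k\le T$. Suppose the regret at $t$ is at most $\epsilon\log\log T$. By Markov's inequality, for large $T$ the event
\[
\mathcal E=\Big\{\sum_{k\le T}\big(g(\ell_{k-1})+\I(q_k\notin\{0,q^*\})\big)\le\Lambda\Big\}
\]
has $\Prb_+$-probability at least $1/2$, where $\Lambda=C\epsilon\log\log T$. It suffices to show that $\Prb_+(\mathcal E)\to0$ when $t$ is drawn uniformly and $\epsilon$ is small.

Fix the observations and the random seed of the policy. The cutoffs $q_1,\dots,q_k$ then determine the actions, the beliefs and the next price. Given these cutoffs, $t$ is uniform on an interval $\mathcal J_k$. At a given price and belief, the values of $t$ that produce a given informative cutoff form an interval of length comparable to $g(\ell)$. The belief moves only in informative periods, so $|\mathcal J_k|\le C\min_{i\le k}g(\ell_i)$. On $\mathcal E$, therefore,
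\begin{equation}\label{eq:short}
|\mathcal J_k|\le C\Lambda/k\qquad(k\le T).
\end{equation}

Let the \emph{default} cutoff of a period be $0$ if that has positive conditional probability, and $q^*$ otherwise. Call any other outcome a \emph{surprise}. If both $0$ and $q^*$ are possible, then $\mathcal J_{k-1}$ contains the whole interval for cutoff $1$, because $q^*\ge2$. Hence each surprise is a wrong cutoff with conditional probability at least some $c_0>0$.

Put $Q_i=\lceil\log T\rceil^{3^i}$, and let $m$ be the largest index with $Q_m\le T$. Then $m\ge\frac12\log\log T$ for large $T$. Choose $\epsilon$ so that $\Lambda<c_0m/2$. By Azuma's inequality, the probability that $\mathcal E$ holds and there are $m$ surprises by time $T$ tends to $0$.

If there are fewer, let $i\in\{0,\dots,m-1\}$ be the first index such that surprise $i+1$ has not occurred by time $Q_{i+1}$. The cutoffs up to that time are determined by the times and values of the first $i$ surprises. There are at most
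\[
\prod_{j=1}^i(nQ_j)\le n^iQ_{i+1}^{1/2}
\]
such sequences. By (\ref{eq:short}), each one compatible with $\mathcal E$ has probability at most $C\Lambda/Q_{i+1}$. Their total probability is at most $C\Lambda\sum_{i\ge0}n^iQ_{i+1}^{-1/2}$, which tends to $0$. All these bounds are uniform in the observations and the seed. \done

\pf{Theorem~\ref{thm:linear}}
Here $W(\eta)=2\eta-1$. Let the prior odds be $2/125$. Take $B_{+\cdot}=(2,1,5)/8$ in the first model and $B_{+\cdot}=(2,5,1)/8$ in the second. In both, put $B_{-2}=B_{+2}/100$ and $B_{-3}=B_{+3}/125$, with the remaining mass on $y=1$.

In both models a belief is frozen exactly when its odds are at most $1/125$. At the prior, prices in $[0,3/13)$ have cutoff $1$, prices in $[3/13,1/3)$ have cutoff $2$, and all others are refused. After any sale the odds exceed $1$. By Lemma~\ref{lem:basic}(d), the $\Prb_+$-probability of freezing later is then at most $1/125$.

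Let $S$ now denote the $\Prb_+$-probability that a given policy never freezes the belief.
\begin{compactenum}
\item[i.)] In the first model, a refusal at cutoff $2$ multiplies the odds by less than $0.38$ and freezes the belief. So starting with cutoff $2$ gives $S\le5/8$. Starting with cutoff $1$ gives $S\ge\frac34\cdot\frac{124}{125}=0.744$.
\item[ii.)] In the second model, a refusal at cutoff $1$ multiplies the odds by less than $0.26$. So starting with cutoff $1$ gives $S\le3/4$. A refusal at cutoff $2$ multiplies the odds by more than $7/8$, and the price $0$ then has cutoff $1$. Using cutoff $2$ and then cutoff $1$ gives $S\ge\frac{25}{32}\cdot\frac{124}{125}=0.775$.
\end{compactenum}

A sale needs $u<\eta$, so every policy earns at most $(1-\beta)\pi_0ST$. An informed controller earns this amount up to $o(T)$ by using informative prices until the belief freezes or $\ell\ge\log T$, and then selling to everyone in the latter case.

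Finally, consider any policy. All sensors refuse until it first posts a price below $1/3$, so this price has the same law in both models. If it never posts one, it earns nothing. Each such price is the inferior start in one of the two models. Hence in one model the policy makes the inferior start, or never starts, with probability at least $1/2$. Its regret in that model is at least $cT$ for large $T$. \done

\end{document}
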